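# Exact Decoding on Bounded, Ordered Latent Variable Conditional Models is Polynomial after Perturbing One Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact decoding in latent conditional random fields is NP-hard. We ask whether this hardness survives a small change of the model's weights when the input is left untouched. We study chains with fixed sets of labels and latent variables, bounded scores, and *ordered* transitions: the 2×2 minors of each label-to-label block have one sign and are bounded away from zero. With two latent variables per label, this only asks that the blocks be uniformly nonsingular. Decoding is NP-hard on this class. We prove that, for every instance fixed in advance, adding a small random amount to the weight of one fixed transition feature makes exact decoding polynomial with high probability. Consequently, unless NP ⊆ BPP, the ordered transition weights for which decoding with bounded node scores is NP-hard under nonadaptive reductions form a set of measure zero.

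**Keywords:** Latent Variable Conditional Models, Exact Decoding, Smoothed Complexity.

## I. Introduction

Labels in language and vision tasks are often too coarse to describe the structure behind the data. Latent conditional random fields (LCRFs) therefore split each label into several latent variables and sum over them [2]. The sum prevents the Viterbi algorithm from finding the most probable labeling.

Sun [1], following Lyngsø and Pedersen [3], proved that this decoding problem is NP-hard. Related problems remain hard with small state spaces [4], and even for one fixed hidden Markov model [5]. Sun also observed that exact decoding often succeeds in practice, and attributed this to probability concentration. That explanation cannot cover long sequences: when the scores are bounded, every labeling has exponentially small probability (Section IV-G).

The hardness proofs choose all scores with care, whereas the low-order digits of a trained weight are accidental. This suggests a smoothed analysis [6], [7]. The usual analysis would add independent noise at every position, so that the best labeling is separated from the others by an inverse-polynomial gap. However, an LCRF shares its weights across positions. Perturbing the model supplies only a fixed number of random reals, however long the input is, and these need not separate the scores. For example, on a constant input, moving an isolated label by one step in the middle of a long run changes the log-score by an exponentially small amount, whatever the weights are.

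In this paper, we show that one random real is nevertheless enough for bounded, ordered models. The class includes every LCRF with bounded node features, two latent variables per label, and fixed nonsingular transition blocks. It also includes models with any fixed number of latent variables per label (at least two) whose transition blocks are strictly totally positive of order two. The input is arbitrary, provided that it is chosen independently of the perturbation.

The proof counts the labelings that can still become optimal. We first show that their growth rate is small on windows of logarithmic length. We then show that this forces them to run in parallel without crossing, which leaves room for only polynomially many.

## II. Latent Conditional Random Fields

Let the labels be $\mathcal Y=\{1,\dots,q\}$, with $q\ge2$. Label $y$ owns the latent variables $(y,1),\dots,(y,k_y)$, where $2\le k_y\le k$. An input of length $m$ and a weight vector determine a lattice of node and edge scores. We call their exponentials *potentials*.

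Let the row vector $\pi^y$ hold the node potentials of label $y$ at position 1. For $1\le t<m$, let $M_t^{yy'}$ be the $k_y\times k_{y'}$ *block* whose $(i,j)$ entry is the edge potential from $(y,i)$ at $t$ to $(y',j)$ at $t+1$, multiplied by the node potential of the latter. Summing over latent-labelings gives

$$P(\mathbf y\mid \mathbf x)\ \propto\ Z(\mathbf y)=\pi^{y_1}M_1^{y_1y_2}\cdots M_{m-1}^{y_{m-1}y_m}\mathbf 1 .$$

**Definition 1.** Let $R\ge 2$. A lattice is *$R$-ordered* if all entries of its initial vectors and blocks lie in $[1/R,R]$, and in each block the 2×2 minors are either all at least $1/R$ or all at most $-1/R$.

The sign may depend on the block and on the position. Minors of one sign are the classical condition for preserving or reversing the likelihood-ratio order [8].

We perturb the weight of the single transition feature

$$f\big((y,i),(y',j)\big)=y'i+yj .$$

Adding $\lambda$ to this weight replaces the blocks by

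$$M_t^{yy'}(\lambda)_{ij}=e^{\lambda y'i}\,(M_t^{yy'})_{ij}\,e^{\lambda yj}. \tag{1}$$

This only rescales rows and columns, so the minors keep their signs for every real $\lambda$.

In the usual LCRF, the edge scores are shared *transition weights* $w$, one for each pair of latent variables. We call $w$ *ordered* if in each label-to-label block of the entrywise exponential $e^w$, the 2×2 minors have one strict sign. The ordered weights form an open set, which has full measure when $k=2$. With bounded node scores they give $R$-ordered lattices, with $R$ independent of $m$ and locally bounded in $w$. The perturbation (1) is then simply $w\mapsto w+\lambda f$.

## III. Complexity of Exact Inference

Our main result concerns the algorithm of Section IV-A. It always returns an optimal labeling, using a number of arithmetic operations polynomial in $m$ and in the number of prefixes it keeps.

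**Theorem 1.** *There is a constant $C=C(q,k,R)$ with the following property. For every $R$-ordered lattice of length $m\ge2$ and every $\delta\in(0,1)$, there is a set $\mathcal B\subset[0,1]$ of measure at most $\delta$ such that, for every $\lambda\in[0,1]\setminus\mathcal B$, the algorithm keeps at most $(m/\delta)^C$ prefixes at each position of the perturbed lattice. The same holds for every $\lambda\in[0,1]$ within distance $(m/\delta)^{-C}$ of $[0,1]\setminus\mathcal B$.*

Thus, if $\lambda$ is uniform on $[0,\sigma]$ with $\sigma\le1$, exact decoding takes $\mathrm{poly}(m,1/\sigma,1/\delta)$ operations with probability at least $1-\delta$. The last sentence of the theorem allows $e^\lambda$ to be rounded to logarithmically many bits. For rational potentials, the bit complexity is then polynomial as well.

We next fix the transition weights and ask whether decoding is hard for them.

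**Definition 2. The problem $\mathrm{Dec}(w,R)$**

**Instance:** A table of rational node potentials in $[1/R,R]$.

**Question:** Which labeling is optimal under the transition weights $w$?

A *nonadaptive reduction* maps a Boolean formula to a list of instances in polynomial time. It then decides satisfiability in polynomial time from any optimal labelings of these instances.

**Theorem 2.** *For two labels with two latent variables each, there is an ordered $w$ for which $\mathrm{Dec}(w,100)$ is NP-hard under nonadaptive reductions.*

**Theorem 3.** *Fix the labels and the latent variables.*

*(a) Fix $R$ and, for each $m$, any distribution on tables of length $m$ with node potentials in $[1/R,R]$. For almost every ordered $w$, the algorithm uses polynomially many operations with probability at least $1-1/m$, for all large $m$.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the ordered $w$ for which some $\mathrm{Dec}(w,R)$ is NP-hard under nonadaptive reductions form a set of measure zero.*

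Theorems 1 and 3 are proved in Section IV. Theorem 2 shows that the perturbation is needed. Its proof, like that of de Campos [4] for binary polytrees, maximizes a concave function of a subset sum.

### A. Proof of Theorem 2

Let $J=\frac13\begin{pmatrix}2&1\\1&2\end{pmatrix}$. Take the transition block $2J$ between equal labels and $J$ between different labels. Write the two node potentials of the label chosen at position $t$ as $\nu_t(1\pm e_t)$.

The stationary $\pm1$ Markov chain with transition matrix $J$ has correlations $3^{-|t-t'|}$ and vanishing odd moments. Hence

$$Z(\mathbf y)=2^{1+\#\{t:\,y_t=y_{t+1}\}}\prod_t\nu_t\cdot\Big(1+\sum_{t<t'}3^{t-t'}e_te_{t'}+O\big(2^m\max_t e_t^4\big)\Big).$$

Given a SUBSET SUM instance $a_1,\dots,a_n$ with target $S$, put $m=3n+1$. Label 1 always has $\nu=1$ and $e=0$. At positions $1,4,\dots,m$, label 2 has $\nu=1/100$ and $e=0$, so an optimal labeling uses label 1 there.

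For label 2 at positions $3i-1$ and $3i$, define $e_{3i-1},e_{3i}$ by the nonsingular system

$$\sum_{t\in\{3i-1,3i\}}3^te_t=\eta a_i,\qquad \sum_{t\in\{3i-1,3i\}}3^{-t}e_t=-2\eta a_i,$$

where $\eta>0$ is small. For this label, set

$$\nu_{3i-1}=2,\qquad \nu_{3i}=2\big(1+\eta^2(2Sa_i-a_i^2)-\tfrac13e_{3i-1}e_{3i}\big).$$

At $\eta=0$, the patterns 11 and 22 on such a pair contribute a factor 8, while 12 and 21 contribute 4. So only 11 and 22 occur in an optimum. If $I$ is the set of pairs labeled 22, then

$$Z(\mathbf y)=2\cdot 8^n\Big(1+\eta^2\Big[S^2-\big(\textstyle\sum_{i\in I}a_i-S\big)^2\Big]+O(\eta^4 2^{p})\Big),$$

where $p$ is polynomial in the instance size. For a small enough $\eta$ with polynomially many bits, an optimal labeling minimizes $|\sum_{i\in I}a_i-S|$. ∎

## IV. A Polynomial Solution Based on Extreme Prefixes

Throughout Sections IV-A to IV-E, constants depend only on $q,k,R$. "Large" means larger than such a constant.

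### A. The Inference Algorithm

The *forward vector* of a prefix is $\alpha_t(\mathbf y)=\pi^{y_1}M_1^{y_1y_2}\cdots M_{t-1}^{y_{t-1}y_t}$. Let $E_t$ be the set of prefixes $\mathbf y$ of length $t$ for which some nonzero *witness* $\beta\ge0$ satisfies

$$\alpha_t(\mathbf y)\beta\ \ge\ \alpha_t(\mathbf y')\beta\qquad\text{for all }\mathbf y'\text{ with }y'_t=y_t. \tag{2}$$

The algorithm is the familiar propagation of convex hulls [9], [10].

1. Set $E_1=\mathcal Y$.
2. For $t=2,\dots,m$, extend each member of $E_{t-1}$ by each label. Keep a candidate if (2) is feasible against the other candidates. This is a linear program in at most $k$ variables.
3. Return a member of $E_m$ maximizing $\alpha_m(\mathbf y)\mathbf 1$.

If $\mathbf y\in E_t$ has witness $\beta$, its prefix of length $t-1$ has witness $M_{t-1}^{y_{t-1}y_t}\beta$. By induction, the candidates include $E_t$, and hence all maximizers for every $\beta$. So step 2 computes exactly $E_t$, and step 3 is exact. It remains to bound $|E_t|$.

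### B. Three Kinds of Tests

A *segment* $s$ is a labeling of an interval $[a,b]\subseteq[1,m]$. Its length is $|s|=b-a$. Its matrix $M_s$ is the product of its blocks, or the identity if $a=b$. Concatenated segments share an endpoint. To *normalize* a vector or matrix is to divide it by the sum of its entries.

For vectors $\alpha,\alpha'$, let $\alpha\wedge\alpha'$ have coordinates $\alpha_i\alpha'_j-\alpha_j\alpha'_i$ for $i<j$. Let $\Lambda M$ be the matrix of 2×2 minors of $M$. The Cauchy–Binet formula gives $\Lambda(MM')=\Lambda M\,\Lambda M'$ and

$$(\alpha M\beta)(\alpha'M\beta')-(\alpha M\beta')(\alpha'M\beta)=(\alpha\wedge\alpha')\,\Lambda M\,(\beta\wedge\beta'). \tag{3}$$

Let $A_s$, $B_s$ and $X_s$ be the normalizations of $\mathbf 1^\top M_s$, $M_s\mathbf 1$ and $\Lambda M_s$. Since the lattice is ordered, $X_s\ge0$.

We use Birkhoff's contraction theorem [11] in the following form. A product of $n\ge1$ matrices with entries between two positive constants maps any two nonzero nonnegative vectors to vectors whose normalizations agree coordinatewise up to a factor $1+O(\rho^n)$, for a constant $\rho\in(0,1)$. We fix one $\rho$ that works for $\lambda\in[0,1]$, both for the blocks and, up to sign, for their matrices of minors.

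Consider a segment $v$ on $[a,b]$. Let $u,u'$ end at $a$ with label $v_a$ and differ at $a-1$. Let $z,z'$ start at $b$ with label $v_b$ and differ at $b+1$. A *test* is one of the following functions of $\lambda$:

- a *merge test*, $(A_u\wedge A_{u'})\,X_v\,\mathbf 1$;
- a *fork test*, $\mathbf 1^\top X_v\,(B_z\wedge B_{z'})$;
- a *crossing test*, $(A_u\wedge A_{u'})\,X_v\,(B_z\wedge B_{z'})$.

**Lemma 4.** *There is a constant $\gamma>0$ such that every test $G$, whatever the lengths of its segments, is $O(1)$-Lipschitz on $[0,1]$ and satisfies*

$$\operatorname{meas}\{\lambda\in[0,1]:|G(\lambda)|\le\varepsilon\}=O(\varepsilon^\gamma)\qquad(0<\varepsilon\le1).$$

*Proof.* Put $\lambda^\circ=\log(2R^4)>1$.

*An upper bound for complex $\lambda$.* Let $\xi\neq0$ be a complex vector whose coordinates lie in a sector of angle $\pi/3$, and let $S$ be their sum. Then $|S|\ge\frac12\sum_j|\xi_j|$. Let $P$ be a real matrix with entries in $[c_1,c_2]$, where $c_1>0$. We can write

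$$(P\xi)_i=c_1S+r_i,$$

with $r_i$ in the sector and $|r_i|\le2c_2|S|$. The angle from $S$ to $(P\xi)_i$ has the same sign as the angle from $S$ to $r_i$, and is at most $1-c$ times as large, where $c>0$ depends only on $c_2/c_1$. So the coordinates of $P\xi$ lie in a sector of angle $(1-c)\pi/3$.

A small imaginary part of $\lambda$ changes each entry of a block, or of its matrix of minors, by a relative error $O(|\operatorname{Im}\lambda|)$. It changes each $(P\xi)_i$ by a relative error of the same order. Thus the sector property survives every multiplication, for all $\lambda$ in a fixed open rectangle $\Omega\supset[0,\lambda^\circ]$.

It follows that the normalized image of any nonzero nonnegative vector under $M_s$ or $\Lambda M_s$, from either side, is holomorphic on $\Omega$ with coordinates bounded by 2. An entry of $X_s$ is a coordinate of a normalized column of $\Lambda M_s$, times a coordinate of the normalization of $\mathbf 1^\top\Lambda M_s$. Hence all tests are holomorphic and uniformly bounded on $\Omega$. Cauchy's estimates bound each of their derivatives uniformly on $[0,1]$.

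*A lower bound at $\lambda^\circ$.* Let $y=u_{a-1}$. By (1), each ratio $(A_u)_{j+1}/(A_u)_j$ at $\lambda^\circ$ lies in $e^{\lambda^\circ y}[R^{-2},R^2]$. For different $y$, these intervals are separated by a factor of at least 2. The coordinates of $A_u$ and $A_{u'}$ are bounded below. So all coordinates of $A_u\wedge A_{u'}$ have one sign and are bounded away from zero. The same holds for $B_z\wedge B_{z'}$. Since $X_v$ is nonnegative with sum 1, $|G(\lambda^\circ)|$ is at least a positive constant.

*The sublevel bound.* By Montel's theorem, the holomorphic functions obeying these two bounds form a compact family that does not contain 0. Hence there is a constant integer $r\ge1$ such that

$$\max_{0\le j\le r}|G^{(j)}(\lambda)|\ge1/r\qquad\text{for all }\lambda\in[0,1].$$

Otherwise, some limit function would vanish with all its derivatives at a point.

We can therefore split $[0,1]$ into $O(1)$ intervals, on each of which some $|G^{(j)}|$ stays above $1/(2r)$. If $j=0$, the sublevel set in that interval is empty for small $\varepsilon$. If $j\ge1$, we apply the standard estimate [12]: a real function with $|G^{(j)}|\ge c$ on an interval has $\operatorname{meas}\{|G|\le\varepsilon\}=O_j((\varepsilon/c)^{1/j})$ there. Take $\gamma=1/r$. ∎

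### C. A Scale at Which the Relevant Tests Are Not Small

A union bound over all segments of length $n$ is useless, because $q^n$ may be much larger than $\rho^{-\gamma n}$. We must restrict attention to nearly optimal segments, and these depend on $\lambda$.

For $|s|\ge1$, define the *slack*

$$\operatorname{sl}_\lambda(s)=\min_{\alpha,\beta}\ \max_{s'}\ \log\frac{\alpha M_{s'}\beta}{\alpha M_s\beta}.$$

Here $\alpha,\beta$ are nonzero and nonnegative, and $s'$ has the same interval and end labels as $s$. Three properties follow directly.

- A subsegment has no more slack than the whole segment, since the outer blocks can be absorbed into $\alpha$ and $\beta$.
- The slack is $O(|s|)$-Lipschitz in $\lambda$.
- Every subsegment of a member of $E_t$ has slack 0.

Call $s$ *admissible* if $\operatorname{sl}_\lambda(s)\le\rho^{|s|}$. Subsegments of admissible segments are admissible. Let $N_n\ge1$ be the largest number of admissible segments on an interval of length $n$. Then $N_{n+n'}\le N_nN_{n'}$ and $N_n\le q^{n+1}$.

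**Lemma 5.** *For every large constant $C_0$ there is a constant $C_1$ such that the following holds whenever $m>4C_1\log(m/\delta)$. Outside a set $\mathcal B$ of measure at most $\delta$, every $\lambda\in[0,1]$ has an integer*

$$n\in[\,C_0\log(m/\delta),\ C_1\log(m/\delta)\,]$$

*for which all merge and fork tests made of admissible segments of length $n$ satisfy $|G(\lambda)|>\rho^{n/3}$.*

*Proof.* **Step 1: the scales.** Define $\kappa>0$ by $e^{-3\kappa}=\rho^{\gamma/3}$. By Definition 1, there is a constant $\chi\ge1$ such that, for $\lambda\in[0,1]$,

$$\max_{i,j}(M_v)_{ij}^2\ \le\ \chi^{|v|}\,|\mathbf 1^\top\Lambda M_v\mathbf 1|. \tag{4}$$

Choose an integer $K\ge2$ with $\chi^2\le\rho^{-K/2}$ and $\rho^{-2}\le e^{\kappa K}$. Put

$$\eta=\frac{\kappa}{100K},\qquad \ell_j=(4K)^j\lceil C_0\log(m/\delta)\rceil,\qquad 0\le j\le j^*=\Big\lceil\frac{2\log q}{\eta}\Big\rceil .$$

All $\ell_j$ are large. Choose $C_1$ so that $\ell_{j^*}\le C_1\log(m/\delta)$.

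**Step 2: families that do not depend on $\lambda$.** Fix $j<j^*$, and write $\ell=\ell_j$ and $n=K\ell$. Take the grid of multiples of $\rho^{2\ell}$ in $[0,1]$. It has at most $2e^{\kappa n}$ points.

For a grid point $g$ and a position $t\in[n+1,m-n]$, let $U$ be the set of segments on $[t-n,t]$ whose $K$ consecutive pieces of length $\ell$ all have slack at most $\rho^\ell/2$ at $g$. Define $V$ in the same way on $[t,t+n]$. To $(j,g,t)$ we attach the following list of tests, with one entry per tuple.

- All merge tests from $U\times U\times V$.
- All fork tests from $U\times V\times V$.
- One crossing test for each $(u,u',z,z')\in U^2\times V^2$ with a common label at $t$, such that $u,u'$ have different last pieces and $z,z'$ have different first pieces.

In the last case, the middle segment $v$ is the maximal stretch around $t$ on which $uz$ and $u'z'$ agree. The four arms are what remains of $u,u',z,z'$. Thus $|v|\le2\ell$, and each arm has length at least $n/2$. The list has at most $3|U|^2|V|^2$ entries.

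Say that a test *fails* if $|G(\lambda)|\le\rho^{n/3}$. By Lemma 4, each test fails on a set of measure $O(e^{-3\kappa n})$. By Markov's inequality, the set where more than a fraction $e^{-\kappa n}$ of a given list fails has measure $O(e^{-2\kappa n})$. Let $\mathcal B$ be the union of these sets over all $(j,g,t)$. Its measure is $O(me^{-\kappa\ell_0})$, which is at most $\delta$ for large $C_0$.

**Step 3: choosing a scale.** Fix $\lambda\notin\mathcal B$. The rates $\mu_j=\ell_j^{-1}\log N_{\ell_j}$ are nonincreasing and lie in $[0,2\log q]$. Choose $j<j^*$ with $\mu_j-\mu_{j+1}\le\eta$. Write $\mu=\mu_j$, keep the notation $\ell,n$, and note that $\ell_{j+1}=4n$.

Let $g$ be a grid point nearest to $\lambda$. The slack of a piece changes by at most $\rho^\ell/4$ between $g$ and $\lambda$, and $\rho^n\le\rho^\ell/4$. This has two consequences. The sets $U$ and $V$ contain all segments on their intervals that are admissible at $\lambda$. Also, each piece allowed in their definition is admissible at $\lambda$. Hence, at every $t$,

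$$|U|,|V|\le N_\ell^K=e^{\mu n},\qquad \#\{\text{failing tests}\}\le3e^{(4\mu-\kappa)n}. \tag{5}$$

If $\mu\le\kappa/5$, the last bound is less than 1, and the lemma follows. Suppose therefore that $\mu>\kappa/5$.

**Step 4: a large rate produces many rectangles.** Some interval $[t-2n,t+2n]$ carries at least $e^{4(\mu-\eta)n}$ admissible segments. Write each as $puzr$, with four quarters of length $n$. Fix the most frequent pair $(p,r)$. The corresponding pairs $(u,z)$ form a set $\mathcal P\subseteq U\times V$ with $|\mathcal P|\ge e^{(2\mu-4\eta)n}$.

A *rectangle* is a tuple $(u,u',z,z')$ with $\{u,u'\}\times\{z,z'\}\subseteq\mathcal P$, where repetitions are allowed. By two applications of Cauchy–Schwarz, the number of rectangles is at least

$$\frac{|\mathcal P|^4}{|U|^2|V|^2}\ \ge\ e^{(4\mu-16\eta)n}. \tag{6}$$

Since $\mu\ell>20\eta n$, at most $2N_\ell^{4K-1}\le2e^{(4\mu-20\eta)n}$ rectangles have equal last pieces in $u,u'$ or equal first pieces in $z,z'$. Every other rectangle has a crossing test in the list.

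**Step 5: these crossing tests fail.** Put $F(u,z)=A_pM_uM_zB_r$. Whatever boundary vectors make $puzr$ admissible, Birkhoff's theorem applied to $p$ and $r$ replaces their images by multiples of $A_p$ and $B_r$, with relative error $O(\rho^n)$. Hence all values of $F$ on $\mathcal P$ agree up to a factor $1+O(\rho^n)$. For a rectangle,

$$|F(u,z)F(u',z')-F(u,z')F(u',z)|=O(\rho^n)\,F(u,z)F(u',z').$$

Let $\alpha,\alpha'$ be the normalized images of $A_p$ under the two left arms. Let $\beta,\beta'$ be those of $B_r$ under the two right arms. The normalizing factors cancel, so (3) and (4) give

$$|(\alpha\wedge\alpha')X_v(\beta\wedge\beta')|=O(\rho^n\chi^{2\ell})=O(\rho^{n/2}).$$

These four vectors are within $O(\rho^{n/2})$ of the vectors $A$ and $B$ of the arms. So $|G(\lambda)|=O(\rho^{n/2})$, and the test fails.

Comparing (6) with (5), and using $\kappa\ge20\eta$, we obtain

$$e^{(4\mu-16\eta)n}\le5e^{(4\mu-20\eta)n}.$$

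This is false for large $n$. ∎

### D. Counting the Extreme Prefixes

**Lemma 6.** *Let $n$ be large and $\lambda\in[0,1]$. Suppose that all merge and fork tests made of segments of length $n$ and slack 0 satisfy $|G(\lambda)|\ge\rho^{n/2}$. Then $|E_L|\le3mq^{5n+3}$ for every $L\le m$.*

*Proof.* We may assume that $L>2n+1$. Partition $E_L$ according to the first $n+1$ and the last $n+1$ labels. It suffices to show that each part $\Gamma$ has at most $3mq^{3n+1}$ members.

Fix a witness for each $\mathbf y\in\Gamma$. Let $\beta_t(\mathbf y)$ be its image under the matrix of $\mathbf y$ on $[t,L]$. For two members $\mathbf y,\mathbf y'$, abbreviate their vectors as $\alpha_t,\beta_t$ and $\alpha'_t,\beta'_t$. If $y_t=y'_t$, exchanging prefixes in (2) gives $\alpha_t\beta_t\ge\alpha'_t\beta_t$ and $\alpha'_t\beta'_t\ge\alpha_t\beta'_t$. Multiplying these and using (3), we get

$$(\alpha_t\wedge\alpha'_t)(\beta_t\wedge\beta'_t)\ge0. \tag{7}$$

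**Step 1: signs.** Let $n+1\le t\le L-n$. We claim the following.

(i) If $\mathbf y,\mathbf y'$ agree on $[t-n,t]$ and differ earlier, all coordinates of $\alpha_t\wedge\alpha'_t$ have one strict sign. If they differ at $t-n-1$, this sign is determined by their labels on $[t-2n,t]$.

(ii) If they agree on $[t,t+n]$ and differ later, all coordinates of $\beta_t\wedge\beta'_t$ have one strict sign. If they differ at $t+n+1$, this sign is determined by their labels on $[t,t+2n]$.

To prove (i), let $a-1$ be the last disagreement before $t$. Then $n+2<a\le t-n$. Let $u,u'$ be the two restrictions to $[a-n,a]$, and let $v$ be the common restriction to $[a,a+n]$. These have slack 0, so their merge test $G$ satisfies the hypothesis.

The vector $\alpha_{a+n}\wedge\alpha'_{a+n}$ is a positive multiple of

$$\big(A_u\wedge A_{u'}+O(\rho^n)\big)\,\Lambda M_v .$$

Every normalized column of $\Lambda M_v$ equals $X_v\mathbf 1+O(\rho^n)$. So every coordinate has the sign of $G(\lambda)$ times the common sign of the entries of $\Lambda M_v$. Further common blocks multiply this vector by matrices of one strict sign. This proves (i), and (ii) is symmetric.

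**Step 2: an order.** A *$t$-class* consists of the members of $\Gamma$ with given labels on $[t-n,t+n]$. Order each class lexicographically by

$$\big((\alpha_t)_2/(\alpha_t)_1,\ \ (\beta_t)_2/(\beta_t)_1\big).$$

If two members differ before $t$, their first coordinates differ by (i). Otherwise, their first coordinates are equal and their second coordinates differ by (ii). So the order is strict.

When two members differ on both sides of $t$, (7) shows that the signs in (i) and (ii) agree. Thus their order is given by (i) whenever they differ before $t$, and by (ii) whenever they differ after $t$.

**Step 3: moving one position.** Let $t<L-n$. A *bundle* consists of the members with given labels on $[t-n,t+n+1]$. Every $t$-class and every $(t+1)$-class is a union of bundles. Within a bundle, the orders at $t$ and $t+1$ are equal or opposite, according to the sign of the minors of the common block at $t$.

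A *run* is a maximal set of consecutive members of a class that lie in one bundle. Members of a $t$-class in different bundles differ at $t+n+1$. By (ii), their order depends only on their labels in $[t-n,t+2n]\cap[1,L]$.

Two members with the same labels on this window must therefore lie in the same run. Otherwise, a member of another bundle would lie between them, although it compares with both in the same way. So there are at most $q^{3n+1}$ runs in all $t$-classes together. Using (i) and the window $[t+1-2n,t+1+n]\cap[1,L]$ gives the same bound for the $(t+1)$-classes.

**Step 4: the count.** A *link* is an unordered pair of consecutive members of a class. Consider a link at $t+1$ that was not a link at $t$. If its members lie in different bundles, it joins two runs at $t+1$. If they lie in one bundle, they are consecutive within that bundle and belong to different runs at $t$. Hence at most $2q^{3n+1}$ links are new at each step.

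Call a link *separated* if its members differ somewhere before the current position. A link that persists from $t$ to $t+1$ keeps its status. No link is separated at $t=n+1$, and every link is separated at $t=L-n$. So there are at most $2mq^{3n+1}$ links at the end. Finally, $|\Gamma|$ is the number of links plus the number of nonempty classes, and there are at most $q^{2n+1}$ classes. ∎

### E. Proof of Theorem 1

If $m\le4C_1\log(m/\delta)$, the trivial bound $q^m$ suffices. Otherwise, take $\mathcal B$ from Lemma 5. Let $\lambda\notin\mathcal B$ have scale $n$, and let $\lambda'\in[0,1]$ satisfy $|\lambda'-\lambda|\le\rho^{2n}$.

A segment of length $n$ with slack 0 at $\lambda'$ has slack $O(n\rho^{2n})\le\rho^n$ at $\lambda$, so it is admissible there. Every merge or fork test made of such segments satisfies

$$|G(\lambda')|\ge\rho^{n/3}-O(\rho^{2n})\ge\rho^{n/2}.$$

Lemma 6 now bounds every $|E_t|$ at $\lambda'$ by $3mq^{5n+3}$. Since $n\le C_1\log(m/\delta)$, a large constant $C$ gives both $3mq^{5n+3}\le(m/\delta)^C$ and $\rho^{2n}\ge(m/\delta)^{-C}$. ∎

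### F. Proof of Theorem 3

(a) Fix an ordered $w$, and apply Theorem 1 to the weights $w+\lambda f$ with $\delta=m^{-3}$. By Fubini's theorem and Markov's inequality, the set of $\lambda\in[0,1]$ for which the polynomial bound fails with probability above $1/m$ has measure at most $m^{-2}$. By Borel–Cantelli, almost every $\lambda$ lies in only finitely many of these sets.

The ordered set is a union of lines in direction $f$, and each line is covered by countably many such intervals. A second application of Fubini's theorem proves (a).

(b) Suppose that the set is not null. There are countably many reductions, and we may take $R$ to be an integer. So one reduction is correct on a Borel set $W$ of ordered weights with positive measure. We turn it into a randomized algorithm by a density argument, in the manner of Bennett and Gill [13].

By Lebesgue's density theorem, there is a small closed box of ordered transition potentials, with dyadic endpoints, such that $w\in W$ with probability at least $0.99$ when $e^w$ is uniform in the box. Independently, take $e^\lambda$ uniform in $[1,1+\sigma]$. For a small enough dyadic constant $\sigma$, we have $w+\lambda f\in W$ with probability at least $0.98$.

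Given a formula, compute the reduction's instances. Sample the entries of $e^w$ and the number $e^\lambda$, rounded down to $b$ bits. Decode each instance at these rational potentials.

Each difference $Z(\mathbf y)-Z(\mathbf y')$ is a polynomial of degree $O(m)$ in each sampled number. Round the numbers one at a time. At each step, the difference is either identically zero in that number, or its sign can change only within $2^{-b}$ of one of $O(m)$ roots. So rounding changes some comparison in a given instance with probability $O(q^{2m}m2^{-b})$. For a suitable polynomial $b$, all answers are also optimal at the unrounded weights, with probability at least $0.99$.

Now condition on the rounded $w$. Theorem 1, with an inverse-polynomial $\delta$ and its allowance for rounding $\lambda$, shows that all runs finish within a polynomial time limit with probability at least $0.99$. Stopping at that limit decides satisfiability with error at most $0.04$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

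### G. Comparison with Existing Inference Methods

Decoding by the best latent-labeling [14] and by pointwise marginals [2] is fast but not exact. Sun's latent-dynamic inference [1] is exact. It stops when the unexamined probability mass is at most that of the best labeling found.

On an $R$-ordered lattice, perturbed or not, changing one label changes $Z$ by a bounded factor. Each label therefore has conditional probability at most $1-c$ given all the others, for a constant $c>0$. By the chain rule, $P(\mathbf y\mid\mathbf x)\le(1-c)^m$ for every $\mathbf y$. That stopping rule must then examine at least $(1-c)^{-m}-1$ labelings. Theorem 1 thus applies in a regime with no probability concentration.

### H. Comparison with MAP Algorithms and Related Results

De Campos [4] gave an exact algorithm based on Pareto sets, and a fully polynomial approximation scheme, for bounded treewidth and cardinality. The exact algorithm is fast in his experiments, but has no polynomial guarantee. Wu and He [10] proved polynomial hull bounds for special fixed families of matrices, such as pairs of binary 2×2 matrices and 2×2 pairs with a common eigenvector. Theorem 1 allows an adversarial family at each position, subject to Definition 1.

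The closest result in method is that of Bochi and Rams [15], who build on Bousch and Mairesse [16]. They use a non-crossing property to prove zero entropy of optimal products for a fixed dominated family of 2×2 matrices, *assuming* a non-overlapping condition. Lemma 6 is a quantitative, position-dependent form of that idea. The main new step is Lemma 5, which derives the required separation for the relevant segments even when the full family overlaps heavily. Lemma 4 combines complex cone contraction, as in Rugh [17], with higher-order transversality, as in Hochman [18].

## V. Conclusions

Exact decoding is NP-hard on bounded, ordered latent conditional models, but a random change of one shared weight makes any given instance polynomial with high probability. Unless NP ⊆ BPP, no nonadaptive hardness reduction with bounded node scores works on a set of ordered transition weights of positive measure.

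The result has three limits. The exponent depends on $q,k,R$, and our proof makes it large. The input must be independent of the perturbation, so inputs tailored to the digits of the final weights are not covered. Finally, we do not know whether the theorem extends to unordered transitions with three or more latent variables per label.
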